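\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\forget}{\mathcal{S}_f}
\newcommand{\retain}{\mathcal{S}_r}
\newcommand{\thr}{\theta^\star_{\mathcal{S}_r}}
\newcommand{\aemp}{\alpha_{\mathrm{emp}}}
\newcommand{\TM}{\mathrm{TM}}
\newcommand{\rms}{\operatorname{rms}}
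\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof and a Sharp Threshold for\\ Out-of-Distribution Machine Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine unlearning seeks to remove training samples from a model more cheaply than by retraining.
The main theorem of Allouah, Kazdan, Guerraoui and Koyejo (2025) states that, for smooth and strongly convex losses, training with trimmed-mean gradients bounds the cost of certified unlearning regardless of what the removed samples are.
We give a short proof that uses only textbook facts.
Its core is one Cauchy--Schwarz estimate, which compares the trimmed mean with a multiple of the current error vector and yields the exact worst-case contraction factor.
This establishes the theorem on its announced parameter range, except in a small corner where we show that it is false.
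Trimming only once, at the end of training, restores every conclusion in that corner and removes the restriction on the condition number.
\end{abstract}

\section{Introduction}

A trained model may have to forget some of its data, because their owner withdraws them or because they turn out to be corrupt.
For strongly convex losses there is a simple certified method: continue optimizing on the remaining data, then add a little Gaussian noise \citep{neel2021descent}.
Its cost depends on how far the trained model lies from the minimizer on the remaining data.
After ordinary training, one outlier can make that distance as large as it likes.

\citet{allouah2025utility}, hereafter AKGK, respond by training with the coordinate-wise trimmed mean of the sample gradients.
Their main result (their Theorem~2) concerns $\mu$-strongly convex, $L$-smooth losses, and $n$ samples of which $f$ are to be forgotten, with
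\begin{equation}\label{eq:announced}
\frac fn\le \min\Big\{\frac13,\ \frac{12\mu}{5(L-\mu)}\Big\}.
\end{equation}
It bounds the unlearning time in terms of the retained data alone.

Their proof has four layers.
It imports a robustness theorem for the trimmed mean \citep{allouah2023fixing}, extends it by averaging over random subsets, imports a gradient dissimilarity bound \citep{allouah2023robust}, and combines these in a descent argument on function values with the Polyak--{\L}ojasiewicz inequality.
The constants lost along the way matter: the last step is valid only on a small part of~\eqref{eq:announced} (Appendix~\ref{app:range}).

\textbf{Contributions.}
We replace the four layers by one elementary lemma and a one-line recursion on distances (Appendix~\ref{app:ood}).
No result from AKGK or from robust optimization is assumed.
The recursion contracts by the factor $1-\nu/L$, where
\begin{equation}\label{eq:nu}
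\nu\coloneqq \frac{L+\mu}2-\frac{L-\mu}2\sqrt{\frac{n-f}{n-2f}} .
\end{equation}
This proves the theorem, for the original algorithm, whenever $\nu>0$.
We also show that the factor is attained, so that the theorem fails whenever $\nu\le0$.
Under~\eqref{eq:announced} this happens, for example, at $f=n/3$ and $L=7\mu$, and it can happen only if $f>2n/9$ and $5.8<L/\mu<12$.
The statement as printed is therefore false, and we prove it for all the parameters at which it is true.
For the remaining ones, the same lemma gives the same conclusions after a small change to the training phase.

\subsection{Related Work}

\textbf{Certified unlearning.}
Unlearning goes back to \citet{cao2015towards}, and its approximate form to \citet{ginart2019making}.
Certification by output perturbation is due to \citet{guo2020certified} and \citet{neel2021descent}.
\citet{sekhari2021remember} studied population risk, and \citet{marchant2022hard} showed that poisoned data can slow unlearning down.
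\citet{regehr2026near} corrected the generalization step of an earlier version of AKGK by passing through distances between minimizers.
Sections~\ref{sec:reduction} and~\ref{sec:id} condense these known arguments and those of AKGK, and we claim no new idea there.

\textbf{Robust gradient descent.}
\citet{yin2018byzantine} analyzed trimmed-mean gradient descent under statistical assumptions, treating it as gradient descent with bounded errors.
They also studied a one-round method that takes the median of locally trained models; our modified training phase is its trimmed-mean analogue.
The shortest route we know to the convergence bound that AKGK need is the reduction to inexact gradients of \citet{gaucher2026inexact}.
It still takes as inputs the robustness theorem, the dissimilarity bound and a convergence theorem for inexact gradient descent.
Our proof needs none of the three.

\textbf{The trimmed mean.}
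Lemma~\ref{lem:tm} combines two old observations.
One is that corrupted and clean order statistics interlace \citep[Lemma~2]{xie2018phocas}.
The other is the Cauchy--Schwarz bound on the mean of a subset \citep{samuelson1968deviant,mallows1969inequalities}.
\citet{sharma2026mechanized} also use interlacing around an arbitrary center, and obtain a dimension-free bound that does not vanish with $f/n$.
A special case of Lemma~\ref{lem:tm} lowers the robustness coefficient $\frac{6f}{n-2f}(1+\frac f{n-2f})$ of \citet{allouah2023fixing} to $\frac f{n-2f}$, which equals their lower bound for all aggregation rules.
\citet{bareilles2026byzantine} list the exact value of this coefficient as an open problem.

\section{Problem Statement}\label{sec:problem}

Let $\ell\colon\R^d\times\cZ\to\R$ be a loss that is differentiable in its first argument.
For a dataset $\cS$, write $\loss(\theta;\cS)=\frac1{|\cS|}\sum_{z\in\cS}\ell(\theta;z)$, with minimizer $\theta^\star_\cS$.
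For a distribution $\cD$ on $\cZ$, write $\loss(\theta)=\E_{z\sim\cD}\,\ell(\theta;z)$, with minimizer $\theta^\star$ and minimum $\loss_\star$, and let $\sigma_\star^2=\E_{z\sim\cD}\norm{\nabla\ell(\theta^\star;z)}^2$.

The training set $\cS$ splits into a retain set $\retain$ and a forget set $\forget$, with $|\cS|\le n$ and $|\retain|\ge n-f$.
A training procedure $\cA$ sees only $\cS$.
An unlearning procedure $\cU$ then receives the request $\forget$ and returns $\hat\theta=\cU(\forget,\cA(\cS))$.
We use the definitions of AKGK.

\begin{definition}
Let $q>1$, and let $\mathrm D_q(P\|Q)=\frac1{q-1}\log\int P^qQ^{1-q}$ be the R\'enyi divergence.
The pair $(\cU,\cA)$ satisfies \emph{$(q,\varepsilon)$-approximate unlearning} if
$\mathrm D_q\big(\cU(\forget,\cA(\cS))\,\|\,\cU(\varnothing,\cA(\retain))\big)\le\varepsilon$.
\end{definition}

\begin{definition}
The \emph{empirical error} is $\E\max_{\forget}[\loss(\hat\theta;\retain)-\loss(\thr;\retain)]$, with the expectation taken over the algorithm.
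The \emph{in-} and \emph{out-of-distribution risks} also average over the data:
\[
\loss_{\mathrm{ID}}=\E_{\cS\sim\cD^n}\max_{\forget\subset\cS,\ |\forget|\le f}\big[\loss(\hat\theta)-\loss_\star\big],
\qquad
\loss_{\mathrm{OOD}}=\E_{\retain\sim\cD^{n-f}}\max_{|\forget|\le f}\big[\loss(\hat\theta)-\loss_\star\big].
\]
In the first scenario $\forget$ is chosen inside a given $\cS$.
In the second it consists of arbitrary points of $\cZ$, added to a given $\retain$.
\end{definition}

\textbf{Notation.}
Fix $q>1$, a target $\aemp>0$ and a budget $0<\varepsilon\le d$.\footnote{AKGK assume $\varepsilon\le d$ in the proof of their Theorem~2, although its statement omits the condition.}
Put
\[
\tau=\frac{\aemp\,\varepsilon}{4Ld},\qquad
\xi\sim\cN\Big(0,\frac{\aemp}{2Ld}I_d\Big),\qquad
a=\frac{L+\mu}2,\qquad b=\frac{L-\mu}2 .
\]
As in AKGK, one draw of $\xi$ serves all the requests inside a maximum, and \emph{gradient descent} uses the step size $1/a$.
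The trimmed mean $\TM_f$ of more than $2f$ vectors discards, in each coordinate, the $f$ smallest and the $f$ largest entries, and averages the others.

\textbf{Cost.}
We keep the accounting of AKGK.
A sample gradient takes time $\cO(d)$.
A scalar trimmed mean takes linear time and is computed in place \citep{blum1973time,lai1988implicit}.
Space means memory beyond the data and the array of inputs to the trimmed mean; that array has $nd$ entries, here as in AKGK.
Time bounds omit an additive $\cO(nd)$ for rounding step counts and drawing $\xi$.

\section{Reduction to Minimizer Approximation}\label{sec:reduction}

Call a pair $(\cU,\cA)$ \emph{$\tau$-accurate} if on every request, including the empty one, it returns $\theta^\cU+\xi$, where $\norm{\theta^\cU-\thr}^2\le\tau$ and $\xi$ is independent of $\theta^\cU$.
Certification and utility follow from this property alone.

\begin{proposition}\label{prop:reduction}
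Suppose that every $\ell(\cdot\,;z)$ is $L$-smooth and that each retain set has a unique minimizer.
Then a $\tau$-accurate pair satisfies $(q,q\varepsilon)$-approximate unlearning and has empirical error at most $\frac34\aemp$.
If every $\ell(\cdot\,;z)$ is also $\mu$-strongly convex, then
\begin{equation}\label{eq:ood}
\sqrt{\loss_{\mathrm{OOD}}}\le\sqrt{\frac{3\aemp}4}+\sqrt{\frac L2}\,\frac{\sigma_\star}{\mu\sqrt{n-f}} .
\end{equation}
If, further, $\ell(\cdot\,;z)=\phi(\cdot\,;z)+r$ with $r$ independent of $z$ and each $\phi(\cdot\,;z)$ differentiable and $R$-Lipschitz, then
\begin{equation}\label{eq:id}
\sqrt{\loss_{\mathrm{ID}}}\le\sqrt{\frac{3\aemp}4}+\sqrt{\frac L2}\,\frac R\mu\Big(\frac1{\sqrt n}+\frac{2f}n\Big).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:reduction}.
What remains, in each scenario, is to bound the time needed to reach accuracy $\tau$.

\section{In-distribution Unlearning via Warm Starts}\label{sec:id}

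For completeness we first recover Theorem~1 and Corollary~1 of AKGK.
Let $T_\cA(\tau,\Delta)$ and $T_\cU(\tau,\Delta)$ be the worst-case times that the training and unlearning optimizers need to bring the squared distance to the minimizer from at most $\Delta$ down to $\tau$.

\begin{algorithm}[ht]
\caption{Warm-start unlearning (AKGK)}\label{alg:id}
\emph{Training:} from $\theta_0$, find $\theta^\cA$ with $\norm{\theta^\cA-\theta^\star_\cS}^2\le\tau$.

\emph{Unlearning:} from $\theta^\cA$, find $\theta^\cU$ with $\norm{\theta^\cU-\thr}^2\le\tau$. Return $\theta^\cU+\xi$.
\end{algorithm}

\begin{theorem}\label{th:id}
Let $f<n=|\cS|$ and $\norm{\theta_0-\theta^\star_\cS}^2\le\Delta$.
Suppose that the losses are $L$-smooth and that $\loss(\cdot\,;\cS\setminus\forget)$ has a unique minimizer whenever $|\forget|\le f$.
Let $\Gamma=\max_{\forget}\norm{\theta^\star_\cS-\theta^\star_{\cS\setminus\forget}}^2$.
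Then Algorithm~\ref{alg:id} satisfies $(q,q\varepsilon)$-approximate unlearning with empirical error at most $\aemp$, in time\footnote{This is the bound derived in the proof of AKGK's Theorem~1. Their statement interchanges $\tau$ and $2\tau$.}
\[
\text{Training: } T_\cA(\tau,\Delta),\qquad \text{Unlearning: } T_\cU(\tau,\,2\tau+2\Gamma).
\]
For $\mu$-strongly convex losses and gradient descent, these times are $\cO(nd\log(1+\Delta/\tau))$ and $\cO(nd\log(1+\Gamma/\tau))$, with constants depending on $L/\mu$, and the space is $\cO(d)$.
Under the hypotheses of~\eqref{eq:id} we have $\Gamma\le(\frac{2Rf}{\mu n})^2$, and $\loss_{\mathrm{ID}}\le\alpha$ for $\aemp\le\alpha$, $n=\Omega(1/\alpha)$ and $f=\cO(n\sqrt\alpha)$.
\end{theorem}

The proof is in Appendix~\ref{app:id}.

\section{Out-of-distribution Unlearning via a Direct Contraction}\label{sec:ood}

For arbitrary forget data, $\Gamma$ is unbounded.
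The purpose of robust training is to replace it by a multiple of the \emph{interpolation error}
\[
\cE(\retain)=\frac1{|\retain|}\sum_{z\in\retain}\norm{\nabla\ell(\thr;z)}^2,
\qquad \cE_{n-f}(\cD)=\E_{\retain\sim\cD^{n-f}}\,\cE(\retain).
\]
Algorithm~\ref{alg:ood} with option~(i) is the algorithm of AKGK.
Option~(ii) is the modification that we use when $\nu$ is small or negative.\footnote{For $f\le n/3$ we have $|\cS|>2f$, unless $n=3f$ and $|\cS|=n-f$. That size forces $\forget=\varnothing$, and nothing is trimmed. All the bounds below then remain valid, by Lemma~\ref{lem:tm} with trimming parameter $0$.}

\begin{algorithm}[ht]
\caption{Unlearning after robust training}\label{alg:ood}
\textbf{Input:} initial model $\theta_0$, trimming parameter $f$, number of steps $K$.

\emph{Training, option (i):} return $\theta^\cA=\theta_K$, where
$\theta_{t+1}=\theta_t-\frac1L\TM_f\big((\nabla\ell(\theta_t;z))_{z\in\cS}\big)$.

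\emph{Training, option (ii):} return $\theta^\cA=\TM_f\big((\theta_K^z)_{z\in\cS}\big)$, where $\theta^z_K$ results from $K$ steps of gradient descent on $\ell(\cdot\,;z)$, started at $\theta_0$.

\emph{Unlearning:} from $\theta^\cA$, run gradient descent on $\loss(\cdot\,;\retain)$ to obtain $\theta^\cU$ with $\norm{\theta^\cU-\thr}^2\le\tau$. Return $\theta^\cU+\xi$.
\end{algorithm}

We begin with the limit on what option~(i) can achieve. Recall $\nu$ from~\eqref{eq:nu}, and note that $\nu\le\mu$.

\begin{proposition}\label{prop:negative}
Let $0<\mu<L$, $1\le f<n/2$ and $d=n-f$.
There are a $\mu$-strongly convex, $L$-smooth quadratic loss and a retain set of size $n-f$, with $\thr=0$ and $\cE(\retain)=0$, that have the following property.
For every $K$ and every $\theta_0=s\one$ with $s>0$, some forget set of size $f$ makes option~(i) return $(1-\nu/L)^K\theta_0$.
If $\nu\le0$, the number of unlearning steps needed to reach accuracy $\tau$, or empirical error $\aemp$, tends to infinity with $s$, however $K$ is chosen.
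\end{proposition}

When $\cE(\retain)=0$, the theorem of AKGK promises an unlearning time that does not depend on $\theta_0$.
The parameters $n=3$, $f=1$, $\mu=1$, $L=7$ satisfy~\eqref{eq:announced} and give $\nu=4-3\sqrt2<0$, so they yield a counterexample with three samples in the plane.
The next theorem shows that $\nu\le0$ is the only obstruction.

\begin{theorem}\label{th:ood}
Let $f\le n/3$ and $\Delta=\norm{\theta_0-\thr}^2$, and let every $\ell(\cdot\,;z)$ be $\mu$-strongly convex and $L$-smooth.
Run Algorithm~\ref{alg:ood} with $K=\lceil\frac{2L}\lambda\log(1+8\Delta/\tau)\rceil$ in either of two cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\nu>0$, with option (i) and $\lambda=\nu$;
\item $\nu<\mu/2$, with option (ii) and $\lambda=\mu$.
\end{enumerate}
Then $(\cU,\cA)$ satisfies $(q,q\varepsilon)$-approximate unlearning with empirical error at most $\aemp$.
For every forget set it uses space $\cO(d)$ and time
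\[
\text{Training: }\cO\Big(nd\log\Big(1+\frac{d\,\Delta}{\aemp\varepsilon}\Big)\Big),\qquad
\text{Unlearning: }\cO\Big(nd\log\Big(1+\frac d{\aemp\varepsilon}\,\frac fn\,\cE(\retain)\Big)\Big).
\]
If $\aemp\le\alpha$ and $n-f\ge32L\sigma_\star^2/(\mu^2\alpha)$, then $\loss_{\mathrm{OOD}}\le\alpha$.
For $\aemp=\alpha$, the expected times over $\retain\sim\cD^{n-f}$ are
\[
\text{Training: }\cO\Big(nd\log\Big(1+\frac{d\,\E\Delta}{\alpha\varepsilon}\Big)\Big),\qquad
\text{Unlearning: }\cO\Big(nd\log\Big(1+\frac d{\alpha\varepsilon}\,\frac fn\,\cE_{n-f}(\cD)\Big)\Big).
\]
The hidden constants depend only on $L$, $\mu$ and a positive lower bound on $\lambda$.
\end{theorem}

Case~(i) is the theorem of AKGK; our $K$ meets their requirement $K\ge\frac{2L}\mu\log\frac\Delta{4\tau}$.
Under~\eqref{eq:announced}, $\nu$ is bounded below by a positive function of $L$ and $\mu$, unless both $f>2n/9$ and $3+2\sqrt2\le L/\mu<12$ (Appendix~\ref{app:range}).
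In that corner, Proposition~\ref{prop:negative} shows that the condition $\nu>0$ and a dependence on $\nu$ are unavoidable for option~(i).
Choosing option~(i) when $\nu\ge\mu/2$, and option~(ii) otherwise, gives all the conclusions for every $f\le n/3$, with constants depending on $L$ and $\mu$ only.
Table~\ref{tab:range} compares the ranges.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Result & Training & Range of $f/n$\\
\midrule
AKGK, as stated & option (i) & $\le\min\{\frac13,\frac{12\mu}{5(L-\mu)}\}$\\
AKGK, as proved & option (i) & $\le\frac{\mu}{12(2L-\mu)}$ at best\\
Lemma~\ref{lem:train}(i), sharp by Proposition~\ref{prop:negative} & option (i) & $<\frac{4L\mu}{L^2+6L\mu+\mu^2}$, that is, $\nu>0$\\
Lemma~\ref{lem:train}(ii) & option (ii) & $<\frac12$\\
\bottomrule
\end{tabular}
\caption{Forget fractions for which training approaches $\thr$ up to an error controlled by $\cE(\retain)$.}
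\label{tab:range}
\end{table}

The proof is short because of where the gradients are centered.
Earlier proofs compare the trimmed mean with the mean retained gradient, and must then control the variance around that mean along the trajectory.
We compare it with $a(\theta_t-\thr)$.
Each retained gradient is this vector, plus its own value at $\thr$, plus a remainder of norm at most $b\norm{\theta_t-\thr}$.
The values at $\thr$ sum to zero, so trimming leaves only a fraction of order $\sqrt{f/n}$ of them.
The remainders are amplified by at most $\sqrt{(n-f)/(n-2f)}$, which gives~\eqref{eq:nu}.
Appendices~\ref{app:negative} and~\ref{app:ood} contain the proofs for this section.

\section{Conclusion}

The out-of-distribution guarantee of AKGK follows from one inequality for the trimmed mean.
That inequality is tight, and so it also locates the exact forget fraction at which their training phase breaks down.
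Our argument uses the strong convexity of each sample loss, as does the hypothesis of their theorem.
We do not know the exact threshold for option~(i) when the sample losses are merely convex and only their retained average is strongly convex.

\appendix
\section*{Appendix Organization}

Appendix~\ref{app:facts} states the two textbook facts on which the analysis relies.
Appendices~\ref{app:reduction} to~\ref{app:ood} prove the results in the order in which they appear, and Appendix~\ref{app:range} checks the parameter ranges.
The proof of Theorem~\ref{th:ood} uses only Appendices~\ref{app:facts}, \ref{app:reduction} and~\ref{app:ood}.

\section{Standard Facts}\label{app:facts}

A function is $L$-smooth if its gradient is $L$-Lipschitz.
It is $\mu$-strongly convex if it remains convex after $\frac\mu2\norm{\cdot}^2$ is subtracted.
Let $F$ have both properties, and put $x=\theta-\theta'$ and $g=\nabla F(\theta)-\nabla F(\theta')$.
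Then $(L+\mu)\langle g,x\rangle\ge\norm g^2+\mu L\norm x^2$ \citep[Theorem~2.1.12]{nesterov2018lectures}.
Since $a^2-\mu L=b^2$, this says that
\begin{equation}\label{eq:ball}
\norm{\nabla F(\theta)-\nabla F(\theta')-a(\theta-\theta')}\le b\,\norm{\theta-\theta'} .
\end{equation}
In particular $\norm g\ge\mu\norm x$, and the gradient descent map $\theta\mapsto\theta-\nabla F(\theta)/a$ is Lipschitz with constant $b/a\le e^{-\mu/L}$.

The second fact is the R\'enyi divergence between Gaussians \citep[see][]{mironov2017renyi}:
\begin{equation}\label{eq:gauss}
\mathrm D_q\big(\cN(\theta,\sigma^2I_d)\,\|\,\cN(\theta',\sigma^2I_d)\big)=\frac{q\norm{\theta-\theta'}^2}{2\sigma^2}.
\end{equation}

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}

\textbf{Unlearning analysis.}
Before the noise is added, the actual run and the reference run $\cU(\varnothing,\cA(\retain))$ both end within $\sqrt\tau$ of $\thr$.
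By~\eqref{eq:gauss}, their divergence is at most $q\cdot4\tau Ld/\aemp=q\varepsilon$.
For randomized optimizers, condition on their randomness and use the joint convexity of $(P,Q)\mapsto\int P^qQ^{1-q}$.

\medskip\noindent
\textbf{Utility analysis.}
An $L$-smooth function exceeds its minimum by at most $\frac L2$ times the squared distance to the minimizer.
For every request, $\norm{\hat\theta-\thr}\le\sqrt\tau+\norm\xi$.
As $\varepsilon\le d$, the empirical error is at most
\[
\tfrac L2\,\E\big(\sqrt\tau+\norm\xi\big)^2\le L\tau+L\,\E\norm\xi^2\le\tfrac34\aemp .
\]
In the same way, Minkowski's inequality bounds the square root of either risk by
\begin{equation}\label{eq:mink}
\sqrt{\tfrac34\aemp}+\Big(\tfrac L2\,\E\max_{\forget}\norm{\thr-\theta^\star}^2\Big)^{1/2}.
\end{equation}
For $\cS'\sim\cD^m$, the sample gradients at $\theta^\star$ are independent with mean zero, so
\begin{equation}\label{eq:stat}
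\mu^2\,\E\norm{\theta^\star_{\cS'}-\theta^\star}^2\le\E\norm{\nabla\loss(\theta^\star;\cS')}^2=\sigma_\star^2/m .
\end{equation}
Taking $\cS'=\retain$ proves~\eqref{eq:ood}.

\medskip\noindent
\textbf{In-distribution case.}
Here $\sigma_\star^2$ is the variance of $\nabla\phi(\theta^\star;z)$, so $\sigma_\star\le R$.
Since $\nabla\loss(\thr;\retain)=0$, and $r$ cancels in the difference below, every nonempty $\forget$ satisfies
\begin{equation}\label{eq:shift}
\mu\norm{\thr-\theta^\star_\cS}\le\norm{\nabla\loss(\thr;\cS)}
=\frac{|\forget|}n\,\norm{\nabla\loss(\thr;\forget)-\nabla\loss(\thr;\retain)}\le\frac{2Rf}n .
\end{equation}
Insert this bound, and~\eqref{eq:stat} with $\cS'=\cS$, into~\eqref{eq:mink} to obtain~\eqref{eq:id}. \qed

\section{Proof of Theorem~\ref{th:id}}\label{app:id}

Algorithm~\ref{alg:id} is $\tau$-accurate, so Proposition~\ref{prop:reduction} applies.
Unlearning starts at squared distance at most $(\sqrt\tau+\sqrt\Gamma)^2\le2\tau+2\Gamma$ from $\thr$, which gives the general time bounds.
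A gradient descent step takes time $\cO(nd)$ and space $\cO(d)$, and it multiplies the distance by at most $e^{-\mu/L}$.
The last two claims follow from~\eqref{eq:shift} and~\eqref{eq:id}. \qed

\section{Proof of Proposition~\ref{prop:negative}}\label{app:negative}

Let $k=n-2f$ and $c=\sqrt{d/k}>1$, so that $\nu=a-bc$.
For $i=1,\dots,d$, let $w_i\in\R^d$ equal $c$ on the coordinates $i,\dots,i+k-1$ modulo $d$, and $0$ elsewhere.
Since $\norm{w_i}=\norm\one$, there is a reflection $Q_i$ with $Q_i\one=w_i$.
Give the $i$-th retained sample the loss
\[
\tfrac12\,\theta^\top(aI_d-bQ_i)\,\theta .
\]
Its Hessian has eigenvalues $a-b=\mu$ and $a+b=L$.
All these losses are minimized at $0$, so $\thr=0$ and $\cE(\retain)=0$.
For each $M\in\R$, let $\cZ$ also contain a point with loss $\frac\mu2\norm{\theta-M\one}^2$.

Put $s_t=(1-\nu/L)^ts>0$.
Choose $M$ so large that $\mu(s_t-M)\le\nu s_t$ for all $t\le K$, and let $\forget$ consist of $f$ copies of the corresponding point.
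At $s_t\one$, the $i$-th retained gradient is $s_t(a\one-bw_i)$.
Each coordinate lies in the support of exactly $k$ of the $w_i$.
In every coordinate, the $n$ gradient entries in increasing order are therefore
\[
\mu(s_t-M)\ \ (f\text{ times}),\qquad \nu s_t\ \ (k\text{ times}),\qquad as_t\ \ (f\text{ times}).
\]
The trimmed mean is $\nu s_t\one$, and induction gives $\theta_t=s_t\one$ for all $t\le K$.

Finally, the $w_i$ average to $\one/c$.
On multiples of $\one$, a gradient descent step on $\retain$ is thus multiplication by $\rho=b/(ac)\in(0,1)$.
If $\nu\le0$, then $s_K\ge s$, and after $N$ unlearning steps the squared distance to $\thr$ is at least $\rho^{2N}s^2d$.
The empirical error is at least $\frac\mu2\rho^{2N}s^2d$, because $\xi$ has mean zero.
Keeping either quantity bounded as $s\to\infty$ forces $N\to\infty$. \qed

\section{Proof of Theorem~\ref{th:ood}}\label{app:ood}

For vectors $(u_i)_{i\in I}$, write $\rms(u)=\big(\frac1{|I|}\sum_{i\in I}\norm{u_i}^2\big)^{1/2}$.

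\begin{lemma}\label{lem:tm}
Let $g_1,\dots,g_p\in\R^d$ with $p>2f$, and let $I\subseteq\{1,\dots,p\}$ have size $m\ge p-f$.
Suppose that $g_i=v+u_i+h_i$ for $i\in I$, where $\sum_{i\in I}h_i=0$. Then
\[
\norm{\TM_f(g_1,\dots,g_p)-v}\le\sqrt{\frac m{m-f}}\,\rms(u)+\sqrt{\frac f{m-f}}\,\rms(h).
\]
\end{lemma}

\begin{proof}
Put $k=m-f\ge1$, and suppose first that $d=1$.
Sort the values indexed by $I$ as $y_1\le\dots\le y_m$.
The $j$-th smallest of all $p$ values is at most $y_j$, and $p-f\le m$.
So $\TM_f$ is at most the mean of $y_{f+1},\dots,y_{p-f}$, and hence at most the mean of the $k$ largest $y_j$.
By symmetry it is at least the mean of the $k$ smallest.
One of these two means is at least as far from $v$ as $\TM_f$ is.
Write it as $\sum_{i\in I}w_ig_i$, where $k$ of the weights equal $1/k$ and the others vanish.
Then $\sum_Iw_i^2=\frac1k$ and $\sum_I(w_i-\frac1m)^2=\frac1k-\frac1m=\frac f{km}$.
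Using $\sum_Ih_i=0$ and then Cauchy--Schwarz,
\[
|\TM_f-v|\le\Big|\sum_{i\in I}w_iu_i+\sum_{i\in I}\Big(w_i-\frac1m\Big)h_i\Big|
\le\Big(\frac1k\sum_{i\in I}u_i^2\Big)^{1/2}+\Big(\frac f{km}\sum_{i\in I}h_i^2\Big)^{1/2}.
\]
For general $d$, apply this in each coordinate and use the triangle inequality in $\R^d$.
\end{proof}

Let $\kappa=f/(n-2f)$, so that $\nu=a-b\sqrt{1+\kappa}$.
We apply Lemma~\ref{lem:tm} with $I$ indexing $\retain$.
Then $m\ge n-f$, and the two coefficients are at most $\sqrt{1+\kappa}$ and $\sqrt\kappa$.

\begin{lemma}\label{lem:train}
Let $f<n/2$, and let every $\ell(\cdot\,;z)$ be $\mu$-strongly convex and $L$-smooth.
For every forget set and every $K\ge0$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item if $\nu>0$, option (i) gives
$\norm{\theta^\cA-\thr}\le e^{-\nu K/L}\sqrt\Delta+\sqrt{\kappa\,\cE(\retain)}/\nu$;
\item option (ii) gives
$\norm{\theta^\cA-\thr}\le\sqrt{1+\kappa}\,\big(e^{-\mu K/L}\sqrt\Delta+\sqrt{\cE(\retain)}/\mu\big)$.
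\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in\retain$, let $h_z=\nabla\ell(\thr;z)$.
These vectors sum to zero, and $\rms(h)^2=\cE(\retain)$.

(i) Let $x_t=\theta_t-\thr$.
By~\eqref{eq:ball}, $\nabla\ell(\theta_t;z)=ax_t+u_z+h_z$ with $\norm{u_z}\le b\norm{x_t}$.
Lemma~\ref{lem:tm} with $v=ax_t$ gives
\[
\norm{x_{t+1}}\le\Big(1-\frac aL\Big)\norm{x_t}+\frac{b\sqrt{1+\kappa}\,\norm{x_t}+\sqrt{\kappa\,\cE(\retain)}}L
=\Big(1-\frac\nu L\Big)\norm{x_t}+\frac{\sqrt{\kappa\,\cE(\retain)}}L .
\]
Since $0<\nu\le L$, summing the geometric series proves the claim.

(ii) The gradient descent map of $\ell(\cdot\,;z)$ is $\frac ba$-Lipschitz and moves $\thr$ by $\norm{h_z}/a$.
As $a-b=\mu$, it follows that $\norm{\theta^z_K-\thr}\le e^{-\mu K/L}\sqrt\Delta+\norm{h_z}/\mu$ for $z\in\retain$.
Apply Lemma~\ref{lem:tm} to the vectors $\theta^z_K$, with $v=\thr$, $u_z=\theta^z_K-\thr$ and no zero-sum term.
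\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ood}]
\textbf{Unlearning and utility analysis.}
Algorithm~\ref{alg:ood} is $\tau$-accurate by construction.
Proposition~\ref{prop:reduction} gives the unlearning guarantee and the empirical error.
Under the stated conditions on $\alpha$, \eqref{eq:ood} gives $\sqrt{\loss_{\mathrm{OOD}}}\le(\frac{\sqrt3}2+\frac18)\sqrt\alpha\le\sqrt\alpha$.

\medskip\noindent
\textbf{Complexity analysis.}
Since $f\le n/3$, we have $\kappa\le3f/n\le1$.
In case~(ii), $\mu/2>\nu\ge\mu-b\kappa/2$ implies $b\kappa>\mu$, and so $1+\kappa\le2\le\kappa L/\mu$.
The choice of $K$ ensures that $2e^{-2\lambda K/L}\Delta\le\tau/4$.
In both cases, Lemma~\ref{lem:train} therefore yields
\begin{equation}\label{eq:start}
\norm{\theta^\cA-\thr}\le\tfrac12\sqrt\tau+B\le\max\{\sqrt\tau,\,2B\},
\qquad\text{where } B^2=\frac{3L}{\mu\lambda^2}\,\frac fn\,\cE(\retain).
\end{equation}
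Gradient descent contracts by $e^{-\mu/L}$, so $\lceil\frac L{2\mu}\log\max\{1,4B^2/\tau\}\rceil$ unlearning steps suffice, for every forget set.
Each of these steps, and each of the $K$ training passes, takes time $\cO(nd)$ and space $\cO(d)$.
Substituting the value of $\tau$ gives the first pair of time bounds.
The second pair follows from Jensen's inequality, since $x\mapsto\log(1+x)$ is concave.
\end{proof}

\begin{remark}[Implementation]
Any upper bound on $\Delta$ may replace it in $K$ and in the training time.
The unlearning phase need not know $\cE(\retain)$: it can stop once $\norm{\nabla\loss(\theta;\retain)}\le\mu\sqrt\tau$.
This test implies accuracy $\tau$, and it is passed at most $\lceil\frac L\mu\log\frac L\mu\rceil$ steps after that accuracy is reached.
Also, if $\nu\ge\mu/4$, then every $K\ge\frac{2L}\mu\log\frac\Delta{4\tau}$ makes the first term in Lemma~\ref{lem:train}(i) at most $2\sqrt\tau$.
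The smallest $K$ allowed by AKGK then costs only $\cO(L/\mu)$ additional unlearning steps.
\end{remark}

\section{Additional Details for Table~\ref{tab:range}}\label{app:range}

\textbf{The threshold.}
We have $\nu>0$ exactly when $b^2\kappa<a^2-b^2=\mu L$.
This rearranges to $f/n<4L\mu/(L^2+6L\mu+\mu^2)$.

\medskip\noindent
\textbf{The announced range.}
Assume~\eqref{eq:announced} and put $\delta=f/n$, so that $\kappa\le1$ and $b\delta\le\frac65\mu$.
If $L/\mu<3+2\sqrt2$, then $\nu\ge a-\sqrt2\,b>0$.
In general,
\[
\nu=\mu-\frac{b\kappa}{1+\sqrt{1+\kappa}}=\mu-\frac{b\delta}{1-2\delta+\sqrt{(1-\delta)(1-2\delta)}} .
\]
For $\delta\le2/9$, the last denominator is at least $(5+\sqrt{35})/9>1.2128$, which gives $\nu>\mu/100$.
This includes the case $L/\mu\ge12$, where~\eqref{eq:announced} forces $\delta\le12/55<2/9$.

\medskip\noindent
\textbf{The original proof.}
The convergence lemma in Appendix~E of AKGK ends by asserting that $\kappa_0(2L/\mu-1)\le\frac12$, where $\kappa_0=6\kappa(1+\kappa)\ge6f/n$.
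That inequality requires $f/n\le\mu/(12(2L-\mu))$, so it does not follow from~\eqref{eq:announced}.
A better robustness coefficient would not close the gap.
Even with the optimal value $\kappa$ in place of $\kappa_0$ (Lemma~\ref{lem:tm} with $u=0$), their recursion contracts only for $f/n<\mu/(2L+\mu)$.

\end{document}
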